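# On the Villani Conditions in Stochastic Gradient Descent with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

The continuous surrogate of stochastic gradient descent (SGD) converges linearly when the objective satisfies the first Villani condition, $|\nabla f|^2/S-\Delta f\to+\infty$ for every $S>0$. For SGD with momentum, Shi [Shi21] obtains linear convergence by adding a second condition, which bounds the Hessian. We determine what remains true without it. Under the first condition alone, the expected risk of the momentum surrogate approaches its stationary value faster than every power of $t$. In dimension $d\ge2$ nothing more can be said. Given any superpolynomial rate, we construct an objective that satisfies the first condition, has a single local minimum, and misses that rate for every learning rate and every momentum coefficient. If the first condition holds for just one value of $S$, then for $d\ge3$ and small $\beta/S$ the worst-case rate is $t^{-\Theta(S/\beta)}$, where $\beta=s(1+\alpha)/(2(1-\alpha))$. The upper bound rests on a multiscale Agmon estimate. The examples come from domains whose harmonic measure is concentrated on sets of small area.

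**Keywords:** nonconvex optimization, SGD with momentum, hp-dependent SDE, Villani conditions, hypocoercivity, harmonic measure

**AMS subject classification:** 31B15, 35Q84, 60J60, 90C26

## 1 Introduction

Momentum is added to stochastic gradient methods in order to make them faster. With learning rate $s>0$, momentum coefficient $\alpha\in(0,1)$ and gradient noise $\xi_k$, the iteration is

$$x_{k+1}=x_k-s\nabla f(x_k)+s\xi_k+\alpha(x_k-x_{k-1}).$$

Its nonconvex theory, however, asks more of $f$ than that of plain SGD. Shi, Su and Jordan [SSJ20] prove linear convergence for the surrogate of SGD under a one-sided bound on $\Delta f$, the Villani condition (I). For momentum, Shi [Shi21] also assumes the Villani condition (II), $\|\nabla^2f\|\le C(1+|\nabla f|)$. Section 4.1 of [Shi21] explains why the proof for SGD does not carry over under (I) alone. It leaves open whether the conclusion does.

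> **How fast does SGD with momentum converge under the assumption that suffices for SGD?**

We split this into two questions.

- Can momentum destroy linear convergence, however the hyperparameters are chosen?
- If so, which rate survives, and how does it depend on $s$ and $\alpha$?

The answers for the continuous surrogates are as follows. Condition $(\mathrm I_S)$ is condition (I) for a single value $S$; see Definition 2.1.

| Assumption | SGD | SGD with momentum |
|---|---|---|
| (I) and (II) | linear [SSJ20] | linear [Shi21] |
| (I), $d=1$ | linear | linear (Proposition 6.1) |
| (I), $d\ge2$ | linear | faster than every power, and no better (Theorems 1, 2) |
| $(\mathrm I_S)$, $d\ge3$, $\beta\le c_dS$ | linear for $s\le S$ | $t^{-\Theta(S/\beta)}$ in the worst case (Theorems 1, 3) |

### 1.1 Continuous-time approximation

Following [Shi21], put

$$\mu=\frac{(1-\alpha)^2}{(1+\alpha)^2s},\qquad \beta=\beta(s,\alpha)=\frac{s(1+\alpha)}{2(1-\alpha)}.$$

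The surrogate of SGD with momentum is the *hp-dependent SDE*

$$dX=V\,dt,\qquad dV=-\big(2\sqrt\mu\,V+\nabla f(X)\big)dt+s^{1/4}dW.\tag{1.1}$$

Its Gibbs density is $\mu_{s,\alpha}\propto\exp(-(2f+|v|^2)/\beta)$. The surrogate of SGD is $dX=-\nabla f(X)dt+\sqrt s\,dW$. All our results concern (1.1) and the quantity

$$\mathcal E(t)=\mathbb E f(X(t))-\iint f\,\mu_{s,\alpha}\,dx\,dv,$$

which is the expected excess risk minus its stationary value.

### 1.2 An intuitive analysis

The function $u=e^{-f/S}$ satisfies

$$\Delta u=\frac uS\Big(\frac{|\nabla f|^2}{S}-\Delta f\Big).$$

Condition (I) therefore makes $u$ strongly subharmonic far from the origin. Picture a distant room, enclosed by high walls of $f$, with a few doors leading downhill. Subharmonicity requires that a Brownian particle in the room have a fair chance of reaching a door before it touches a wall. This is a requirement on the *harmonic measure* of the doors.

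A particle with momentum has differentiable paths, so its escape rate is bounded by the *area* of the doors. When the wall is a snowflake, doors of very small area can carry much more harmonic measure than their area suggests. Such a room holds the momentum particle for a long time.

Narrow doors have a price. Behind a door of width $r$, subharmonicity forces $f$ to fall by at least order $S\log(1/r)$, so the Gibbs mass of the room is at most about $r^{cS/\beta}$. The escape time is at most polynomial in $1/r$. This suggests the rate $t^{-cS/\beta}$, which Sections 4 and 5 establish from both sides.

### 1.3 Related work

Condition (II) comes from Villani's theory of hypocoercivity [Vil09], and it also appears in [DMS15, CLW23]. Li [Li12] allowed the bound $C(1+|\nabla f|)^p$ with $p<4/3$. Camrud, Herzog, Stoltz and Gordina [CHSG22] proved exponential $L^2$ decay when $|\nabla f|\to\infty$ and $\|\nabla^2f\|=o(|\nabla f|^2)$. See [CGP26] for recent work on singular drifts. The closest result to our question is [Li15, Theorem 1.2(ii)]. It gives a compact resolvent under $(\mathrm I_S)$ together with $\nabla^2f\le C(1+|\nabla f|)^{4/3}\,\mathrm{Id}$. Lyapunov methods [Wu01] can avoid Hessian bounds, but they assume a directional drift condition instead. We know of no earlier rate under (I) alone, and of no earlier example separating the two surrogates under (I).

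Our upper bound follows the space-time approach of [AAMN24], with Bogovskii's operator used as in [DHHM22], and ends with a weak Poincaré inequality in the sense of [RW01]. Such inequalities were applied to kinetic equations in [GW19, BSWW24]. There the slow rates come from heavy tails, which slow the overdamped dynamics as well. We also borrow exponential weights [Agm82], pointwise Hardy inequalities [Haj99], and the use of medians to measure oscillation [Str79].

The examples rely on the singularity of harmonic measure, due to Lavrentiev [Lav36] in the plane, and on Wolff's dimension drop in space [Wol95]. Lacunary conformal maps are a classical source of the planar phenomenon; see [Mak85]. Bounding an escape rate by a stationary flux is also classical; compare the conductance bound for lifted chains in [CLP99].

### 1.4 Organization

Section 2 fixes the assumptions and two basic tools, and Section 3 states the theorems. Section 4 proves the upper bound and Section 5 constructs the examples. Section 6 treats dimension one, and Section 7 concludes. Routine calculations are in the appendix.

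## 2 Preliminaries

A function $f\in C^\infty(\mathbb R^d)$ is *confining* if it tends to $+\infty$ at infinity and $e^{-f/T}$ is integrable for every $T>0$. We write $f^\star=\min f$ and $B_R=B(0,R)$, and $\langle G\rangle_Q$ is the Lebesgue average of $G$ over $Q$. Constants $C_d$ depend only on $d$ and may change from line to line.

**Definition 2.1.** A confining $f$ satisfies $(\mathrm I_S)$ if $|\nabla f|^2/S-\Delta f\to+\infty$ as $|x|\to\infty$. As in [SSJ20], it satisfies (I) if it satisfies $(\mathrm I_S)$ for every $S>0$.

**Normalization.** Put $U=2(f-f^\star)/\beta$ and $\gamma=2\sqrt{2\mu/\beta}$. After multiplying time by $\sqrt{\beta/2}$ and dividing velocity by the same factor, the generator of (1.1) becomes

$$\mathscr L=v\cdot\nabla_x-\nabla U\cdot\nabla_v+\gamma(\Delta_v-v\cdot\nabla_v).$$

The process does not explode and preserves $\pi=\nu\otimes\mathcal N$, where $\nu\propto e^{-U}dx$ and $\mathcal N$ is the standard Gaussian law [Wu01, HN05]. Let $P_t$ be its semigroup. The norm $\|\cdot\|$, the variance and the adjoint $\mathscr L^*$ refer to $L^2(\pi)$. We use these variables here and in Sections 4 and 6.

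For bounded continuous $h_0$, the function $h_t=P_th_0$ solves $\partial_th=\mathscr Lh$ and is smooth for $t>0$ by Hörmander's theorem. Hence

$$\partial_t(h^2)=\mathscr L(h^2)-2\gamma|\nabla_vh|^2.\tag{2.1}$$

Let $\zeta_n=\zeta((U+|v|^2/2)/n)$, where $\zeta$ is a smooth cutoff equal to $1$ near $0$. Then $|\mathscr L^*\zeta_n|\le C(1+|v|^2)/n$. Integrating (2.1) against $\zeta_n\pi$ and letting $n\to\infty$ gives, with $J=(1,6)$,

$$\mathcal D:=\int_J\|\nabla_vh_t\|^2dt\le\frac{\operatorname{Var}h_0-\operatorname{Var}h_6}{2\gamma}.\tag{2.2}$$

**Velocity averages.** Fix an even probability density $\psi_0\in C_c^\infty(\mathbb R^d)$. For $z=(t,x)$, define

$$g(z)=\int h\,\psi_0\,dv,\qquad\sigma(z)^2=\int|\nabla_vh|^2d\mathcal N.$$

The Gaussian Poincaré inequality gives

$$\int|h-g|^2d\mathcal N\le C_d\,\sigma^2.\tag{2.3}$$

The next two lemmas are proved in Appendix A.

**Lemma 2.2.** Let $|h_0|\le1$ and let $\Phi$ be smooth. Then $\nabla_z\Phi(g)=\operatorname{div}_zA+b$, where

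$$|A|\le C_d\min\{\|\Phi'\|_\infty\sigma,\ \|\Phi\|_\infty\},\qquad|b|\le C\|\Phi'\|_\infty(1+|\nabla U|)\sigma+C\|\Phi''\|_\infty\sigma^2.$$

The suprema are over $[-1,1]$, and $C=C(d,\gamma)$. When $\Phi$ is the identity, we also have $|b|\le C(1+|\nabla U|)$.

**Lemma 2.3.** Let $Q$ be the product of a bounded interval and a ball, and let $G$ be bounded with $\nabla G=\operatorname{div}A+b$ in $Q$. Then

$$\|G-\langle G\rangle_Q\|_{L^2(Q)}\le C_Q\big(\|A\|_{L^2(Q)}+\|b\|_{L^2(Q)}\big).$$

If $Q=(t_0-r,t_0+r)\times B(y,r)$, then also

$$\big\langle|G-\langle G\rangle_Q|\big\rangle_Q\le C_d\big(\langle|A|^2\rangle_Q^{1/2}+r\langle|b|\rangle_Q\big).\tag{2.4}$$

In particular, for each fixed ball $B$,

$$\int_{J\times B}|g-\langle g\rangle_{J\times B}|^2dz\le C(B,U,\gamma)\int_{J\times B}\sigma^2dz.\tag{2.5}$$

## 3 Main Results

### 3.1 Polynomial convergence

**Theorem 1.** For each $d$ there is $c_d>0$ with the following property. Let $f$ be confining and satisfy $(\mathrm I_S)$, and let $\beta(s,\alpha)\le c_dS$. Then for every initial density $\rho_0\in L^2(\mu_{s,\alpha}^{-1})$ and all $t\ge0$,

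$$|\mathcal E(t)|\le C(f,S,s,\alpha)\,\|\rho_0-\mu_{s,\alpha}\|_{L^2(\mu_{s,\alpha}^{-1})}\,(1+t)^{-c_dS/\beta(s,\alpha)}.$$

Under (I), the parameter $S$ can be taken arbitrarily large.

**Corollary 3.1.** If $f$ is confining and satisfies (I), then $\mathcal E(t)=O(t^{-N})$ for all $N$, all $s>0$, all $\alpha\in(0,1)$ and all $\rho_0\in L^2(\mu_{s,\alpha}^{-1})$.

### 3.2 Sharpness of the rate

Call a probability density $\rho_0$ *warm* if $\frac12\mu_{s,\alpha}\le\rho_0\le\frac32\mu_{s,\alpha}$.

**Theorem 2.** Let $d\ge2$, and let $\varrho(t)>0$ satisfy $t^N\varrho(t)\to0$ as $t\to\infty$ for every $N$. There is a confining $f$ that satisfies (I), has exactly one local minimum, and has the following property. For every $s>0$ and $\alpha\in(0,1)$, some warm initial density gives

$$\limsup_{t\to\infty}\frac{\mathcal E(t)}{\varrho(t)}=+\infty.$$

Take, for instance, $\varrho(t)=t^{-\log\log t}$ for large $t$. On the resulting objective, the surrogate of SGD converges linearly at every learning rate, by [SSJ20, Theorem 1]. The surrogate with momentum has no linear rate for any choice of hyperparameters. So (II) cannot be removed from Theorem 1 or Proposition 3.1 of [Shi21].

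The dependence on the hyperparameters in Theorem 1 is also of the right order.

**Theorem 3.** There is an absolute constant $C_\star$ with the following property. For every $d\ge3$ and $S>0$, there is a confining $f$ that satisfies $(\mathrm I_S)$ and has exactly one local minimum, such that for every $s>0$ and $\alpha\in(0,1)$, some warm initial density gives

$$\limsup_{t\to\infty}\ t^{C_\star S/\beta(s,\alpha)}\,\mathcal E(t)=+\infty.$$

## 4 Proof of the Polynomial Convergence

We may assume $d\ge3$. Otherwise, add $|x'|^2/2$ to $f$ in $3-d$ new variables, and start those variables in equilibrium. This preserves $(\mathrm I_S)$, the function $\mathcal E$ and the norm of the initial error.

Put $\varepsilon=\beta/(2S)$ and assume $\varepsilon\le1$. Let $|h_0|\le1$. In this section, $C$ may depend on $U,\gamma,\varepsilon,d$, but on nothing else. It is essential that the constants in exponents depend only on $d$.

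The plan is to compare $g$ at a point of $\{U\le k\}$ with $g$ near the origin, along a chain of balls, at a total cost of $e^{C_d\varepsilon k}$ up to lower-order factors.

### 4.1 Clear balls and blocked balls

Let $u=e^{-\varepsilon U}\in(0,1]$. By $(\mathrm I_S)$ there is $R>0$ such that

$$\Delta u\ge u\ \text{ outside }B_R,\qquad\Delta u\ge-C\mathbf 1_{B_R}\ \text{ on }\mathbb R^d.\tag{4.1}$$

Comparison with the supersolution $e^{R-|x|}$ gives $U\ge|x|-R$. Fix an integer $k_0\ge R+1$ with $U\le k_0$ on $B_{R+1}$. For an integer $k\ge k_0$, set

$$E_k=\{U\le k\},\qquad\Omega=\Omega_k=\{U<k+1\}\subset B_{2k}.$$

Testing $\Delta(u^2)\ge2|\nabla u|^2-C$ against a cutoff gives $r^2\langle|\nabla u|^2\rangle_{B(y,r)}\le C$ for $r\le1$. Therefore

$$r^2\big\langle|\nabla U|^2\mathbf 1_\Omega\big\rangle_{B(y,r)}\le Ce^{2\varepsilon k}\qquad(y\in\mathbb R^d,\ r\le1).\tag{4.2}$$

Let $\eta=\eta(d)\in(0,1/2)$ be the constant fixed in the next proof. A ball $B$ of radius $r\le1$ is *clear* if there is a Lipschitz $\chi:B\to[0,1]$, vanishing on $B\setminus\Omega$, with

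$$\big\langle1-\chi+r|\nabla\chi|\big\rangle_B\le\eta.$$

Otherwise it is *blocked*. Balls inside $\Omega$ are clear, and clear balls meet $\Omega$. Put $J_0=(3,4)$ and $\vartheta=2^{-2d-3}$.

**Lemma 4.1.** Let $B$ be a clear ball of radius $r$, let $t_0\in J_0$, and let $Q=(t_0-r,t_0+r)\times B$. Let $m_Q$ be a median of $g$ on $Q$, and put $\sigma_Q^2=\langle\sigma^2\mathbf 1_\Omega\rangle_Q$. Then $|g-m_Q|\le Ce^{\varepsilon k}\sigma_Q$ on $Q$, outside a set of measure at most $\vartheta|Q|$.

*Proof.* Let $a\in\mathbb R$ and $\lambda>C_*e^{\varepsilon k}\sigma_Q$. Choose a smooth $\Phi$ with values in $[0,1]$ that equals $0$ below $a$ and $1$ above $a+\lambda$, with $|\Phi'|\le C/\lambda$ and $|\Phi''|\le C/\lambda^2$. By Lemma 2.2, the function $G=\chi\Phi(g)$ satisfies

$$\nabla G=\operatorname{div}(\chi A)+\chi b+\big(\Phi(g)\nabla\chi-A\nabla\chi\big).$$

The last bracket is bounded by $C_d|\nabla\chi|$, whatever $\lambda$ is. Also $|G-\Phi(g)|\le1-\chi$. So (2.4), (4.2) and the Cauchy–Schwarz inequality give

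$$\big\langle|\Phi(g)-\langle G\rangle_Q|\big\rangle_Q\le C_d\eta+C\Big(\frac{e^{\varepsilon k}\sigma_Q}{\lambda}+\frac{\sigma_Q^2}{\lambda^2}\Big).$$

Fix $\eta(d)$, and then $C_*$, so that the right side is at most $\vartheta/4$. The number $\langle G\rangle_Q$ is at distance at least $1/2$ from $0$ or from $1$. Hence one of the sets $\{g\le a\}$ and $\{g\ge a+\lambda\}$ has measure at most $\vartheta|Q|/2$ in $Q$.

For $a=m_Q$ it must be the second set, and for $a=m_Q-\lambda$ it must be the first. Now let $\lambda$ decrease to $C_*e^{\varepsilon k}\sigma_Q$. ∎

Let $\mathcal M$ be the Hardy–Littlewood maximal operator on $\mathbb R^d$.

**Lemma 4.2.** Let $\phi\ge0$ be Lipschitz and vanish outside $\Omega$. If $x$ lies in a blocked ball $B$ of radius $r$, then $\phi(x)\le C_d\,r\,\mathcal M(\nabla\phi)(x)$.

*Proof.* Suppose first that $\langle\phi\rangle_B=1$, and take $\chi=\min\{\phi,1\}$. Since $B$ is blocked, the Poincaré inequality gives

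$$\eta<\langle1-\chi+r|\nabla\chi|\rangle_B\le C_dr\langle|\nabla\phi|\rangle_B.$$

By homogeneity, $\langle\phi\rangle_B\le C_dr\langle|\nabla\phi|\rangle_B$ in general. Combine this with the standard bound

$$|\phi(x)-\langle\phi\rangle_B|\le C_d\int_B|x-y|^{1-d}|\nabla\phi(y)|\,dy\le C_dr\,\mathcal M(\nabla\phi)(x).\qquad∎$$

### 4.2 Chains of clear balls

Fix $x_0\in E_k$ and $\delta\in(0,1]$. For $j\ge5$, define

$$r_j(x)=2^{-j}\min\{1,\ \delta+|x-x_0|\}.$$

This function is $\frac1{32}$-Lipschitz. Call $y$ and $y'$ *adjacent* if $|y-y'|\le\frac12(r_j(y)+r_j(y'))$. The radii at adjacent points are within a factor $2$ of each other.

**Proposition 4.3.** There are $j\ge5$ and points $y_0,\dots,y_N$, each adjacent to the next, such that:

1. Every ball $B(y_i,r_j(y_i))$ is clear.
2. The first ball lies in $B(x_0,2\delta)$, and the last lies in $B_{R+1}$.
3. $2^j\le Ce^{C_d\varepsilon k}$ and $N\le C_d2^{jd}\big(k^d+\log(1/\delta)\big)$.

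*Proof.* **Step 1: the region reached at each scale.** For each $j$, choose a maximal set $Y_j$ for which the balls $B(y,r_j(y)/10)$, $y\in Y_j$, are disjoint. The balls $B(y,r_j(y)/4)$ then cover $\mathbb R^d$.

Let $\mathcal C_j$ consist of those $y\in Y_j$ that can be joined to a point whose ball $B(\cdot,r_j(\cdot))$ lies in $B_{R+1}$, by a chain of adjacent points of $Y_j$ all of whose balls are clear. Put

$$D_j=\bigcup_{y\in\mathcal C_j}\overline B(y,r_j(y)/4)\supset B_R.$$

Suppose $D_j$ meets $B(x_0,\delta)$. The corresponding $y\in\mathcal C_j$ has $r_j(y)\le\delta/15$, so we obtain a chain satisfying 1 and 2. We may take its points distinct. They lie in $B_{2k+1}$, because clear balls meet $\Omega$. By disjointness, their number is at most $C_d\int_{B_{2k+2}}r_j^{-d}dx$, which gives the bound on $N$.

It remains to show that if $D_5,\dots,D_{n+4}$ all miss $B(x_0,\delta)$, then $n\le C_d\varepsilon k+C$.

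**Step 2: a weight that counts the missed scales.** Under this assumption, define

$$\theta_j(x)=\min\Big\{1,\frac{10\operatorname{dist}(x,D_j)}{r_j(x)}\Big\},\qquad\Theta=\sum_{j=5}^{n+4}\theta_j.$$

Then $\Theta=0$ on $B_R$ and $\Theta=n$ on $B(x_0,\delta/2)$. Almost everywhere, $|\nabla\theta_j|\le11\,r_j^{-1}\mathbf 1_{\{0<\theta_j<1\}}$.

Suppose $0<\theta_j(x)<1$. Then $|x-y|\le r_j(y)/2$ for some $y\in\mathcal C_j$. Also $|x-y'|<r_j(y')/4$ for some $y'\in Y_j$, and $y'\notin\mathcal C_j$ because $x\notin D_j$. These two points are adjacent, so the ball of $y'$ is blocked. Its radius is at most $2r_j(x)$.

Now take the largest $j$ with $0<\theta_j(x)<1$. Summing a geometric series gives $|\nabla\Theta(x)|\le22/r_j(x)$. Since $|x-x_0|\ge\delta/2$, we also have $r_j(x)\le|x-x_0|$. Thus every $\phi$ as in Lemma 4.2 satisfies

$$\phi\,\big(|\nabla\Theta|+|x-x_0|^{-1}\big)\le C_d\,\mathcal M(\nabla\phi)\quad\text{a.e. on }\{\nabla\Theta\ne0\}.\tag{4.3}$$

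The constant does not depend on $n$.

**Step 3: an Agmon estimate.** Put $w=(u-e^{-\varepsilon(k+1)})_+$. This function is Lipschitz, vanishes outside $\Omega$, and satisfies $\Delta w\ge-C\mathbf 1_{B_R}$ by (4.1) and Kato's inequality.

Let $\Gamma$ be the multiple of $|x-x_0|^{2-d}$ with $-\Delta\Gamma=\delta_{x_0}$, and let $\phi=we^{a\Theta}$ with $0<a\le1$. The function $\Gamma we^{2a\Theta}$ is nonnegative, compactly supported and in $W^{1,1}$, so it is an admissible test function. Since $\Theta=0$ on $B_R$,

$$\int\nabla w\cdot\nabla(\Gamma we^{2a\Theta})\le C\int_{B_R}\Gamma\le C,$$

uniformly in $x_0$. The left side equals

$$\frac12\phi(x_0)^2+\int\Gamma|\nabla\phi|^2-a^2\int\Gamma\phi^2|\nabla\Theta|^2-a\int\phi^2\,\nabla\Theta\cdot\nabla\Gamma.$$

By (4.3), the last two terms have total size at most $C_da\int\Gamma\,\mathcal M(\nabla\phi)^2$. The weight $|x-x_0|^{2-d}$ belongs to $A_2$, so Muckenhoupt's theorem [Muc72] gives

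$$\int\Gamma\,\mathcal M(\nabla\phi)^2\le C_d\int\Gamma|\nabla\phi|^2.$$

For a sufficiently small $a=a(d)$, both terms are therefore absorbed, and $\phi(x_0)\le C$. On the other hand,

$$\phi(x_0)\ge(1-e^{-\varepsilon})e^{-\varepsilon k}e^{an}.$$

Hence $n\le\varepsilon k/a+C$. ∎

### 4.3 A weak Poincaré inequality

Let $\bar g=\langle g\rangle_{J\times B_{R+1}}$.

**Proposition 4.4.** For all integers $k_0\le k\le M$,

$$\int_{J_0\times E_k}|g-\bar g|^2dz\le Ce^{C_d\varepsilon M}\Big(\int_{J\times\Omega_k}\sigma^2dz+e^{-2M}\Big).$$

*Proof.* Write $X\lesssim Y$ for $X\le Ce^{C_d\varepsilon M}Y$. This notation absorbs fixed powers of $M$. Put $\delta=e^{-M}$, let $L$ be the least integer with $2^L\delta\ge5k$, and define

$$\Sigma=\sigma^2\mathbf 1_{J\times\Omega}+|g-\bar g|^2\mathbf 1_{J\times B_{R+1}},\qquad\Sigma^*(z_0)=\sum_{l=0}^L\langle\Sigma\rangle_{\{|z-z_0|<2^l\delta\}}.$$

Since $L\le CM$, Fubini's theorem and (2.5) give

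$$\int\Sigma^*\lesssim\int_{J\times\Omega}\sigma^2.\tag{4.4}$$

Fix $z_0=(t_0,x_0)\in J_0\times E_k$ and take the chain of Proposition 4.3. Then $2^j\lesssim1$ and $N\lesssim1$. Let $Q_i$ be the cylinder of Lemma 4.1 over the $i$th ball, centered at time $t_0$, and let $m_i$ be a median of $g$ on $Q_i$. One of the balls defining $\Sigma^*(z_0)$ contains $Q_i$ and has radius at most $Ck2^jr_j(y_i)$. Hence $\langle\Sigma\rangle_{Q_i}\lesssim\Sigma^*(z_0)$.

Two consecutive balls of the chain share a ball of half the smaller radius. It follows that

$$|Q_i\cap Q_{i+1}|>\vartheta\big(|Q_i|+|Q_{i+1}|\big).$$

Some point therefore satisfies the conclusion of Lemma 4.1 for both cylinders, and $|m_i-m_{i+1}|^2\lesssim\Sigma^*(z_0)$.

At the two ends we use $|m_Q-a|^2\le2\langle|g-a|^2\rangle_Q$, with $a=\bar g$ on $Q_N$ and $a=g(z_0)$ on $Q_0$. The cylinder $Q_0$ lies within $3\delta$ of $z_0$ and has radius at least $2^{-j}\delta$. Summing along the chain gives

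$$|g(z_0)-\bar g|^2\lesssim\Sigma^*(z_0)+\big\langle|g(z_0+\xi)-g(z_0)|^2\big\rangle_{\{|\xi|<3\delta\}}.\tag{4.5}$$

To estimate the last term, let $\chi_0$ be the product of $\min\{1,(k+1-U)_+\}$ and a smooth time cutoff supported in $J$ and equal to $1$ on $J_0$. Lemma 2.2, with $\Phi$ the identity, shows that $G=\chi_0g$ satisfies $\nabla G=\operatorname{div}(\chi_0A)+\tilde b$ on $\mathbb R^{1+d}$, where

$$|\tilde b|+|\nabla\chi_0|\le C(1+|\nabla U|)\mathbf 1_{J\times\Omega}.$$

By (4.2), the right side has $L^2$ norm $\lesssim1$. Plancherel's theorem gives

$$\|G(\cdot+\xi)-G\|_{L^2}\le2\|\chi_0A\|_{L^2}+|\xi|\,\|\tilde b\|_{L^2}.$$

Since $\chi_0(z_0)=1$ and $|g|\le1$,

$$|g(z_0+\xi)-g(z_0)|\le|G(z_0+\xi)-G(z_0)|+|\chi_0(z_0+\xi)-\chi_0(z_0)|.$$

So the last term of (4.5) has integral $\lesssim\int_{J\times\Omega}\sigma^2+\delta^2$ over $J_0\times E_k$. Together with (4.4), this proves the proposition. ∎

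### 4.4 Proof of Theorem 1

Fix the constant $C_d\ge1$ of Proposition 4.4. Put $\kappa=C_d\varepsilon$ and $c_d=1/(4C_d)$. Then $\beta\le c_dS$ implies $\varepsilon\le\kappa\le1$.

Multiply Proposition 4.4 by $e^{-k}$ and sum over $k_0\le k\le M$. We have

$$e^{-U}\mathbf 1_{E_M}\le C\sum_ke^{-k}\mathbf 1_{E_k},\qquad\sum_ke^{-k}\mathbf 1_{\Omega_k}\le Ce^{-U},\qquad\nu(U>M)\le Ce^{-M/2}.$$

Using also (2.3) and $|g-\bar g|\le2$, we obtain

$$\operatorname{Var}h_6\le\int_{J_0}\|h_t-\bar g\|^2dt\le Ce^{\kappa M}\mathcal D+Ce^{-M/2}.$$

Apply this with $h_{6n}$ in place of $h_0$. By (2.2), the nonincreasing sequence $a_n=\operatorname{Var}h_{6n}\le1$ satisfies

$$a_{n+1}\le Ce^{\kappa M}(a_n-a_{n+1})+Ce^{-M/2}\qquad(M\ge k_0).$$

If $a_{n+1}>0$, choose the least $M\ge k_0$ for which the last term is at most $a_{n+1}/2$. This gives

$$a_{n+1}^{1+2\kappa}\le C(a_n-a_{n+1}).$$

The increments of $a_n^{-2\kappa}$ are then bounded below by a positive constant. Indeed, if $a_{n+1}\le a_n/2$, the increment is at least $2^{2\kappa}-1$. Otherwise it is at least $2\kappa a_n^{-1-2\kappa}(a_n-a_{n+1})\ge1/C$. By homogeneity, we conclude that

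$$\|P_th_0-\pi(h_0)\|\le C(1+t)^{-1/(4\kappa)}\|h_0\|_\infty.\tag{4.6}$$

Finally, write $U=\min\{U,K\}+(U-K)_+$ with $K=\kappa^{-1}\log(2+t)$. The second term has norm at most $Ce^{-K/4}$. Applying (4.6) to the first and contractivity to the second gives

$$\|P_tU-\pi(U)\|\le C(1+t)^{-1/(8\kappa)},\qquad\frac1{8\kappa}=\frac{c_dS}{\beta}.$$

Return to the original variables and pair with $\rho_0-\mu_{s,\alpha}$. The Cauchy–Schwarz inequality finishes the proof. ∎

## 5 Construction of the Slowly Converging Objectives

In this section time is that of (1.1), and $\nu\propto e^{-2f/\beta}dx$ is the position marginal of $\mu_{s,\alpha}$.

### 5.1 Harmonic measure of narrow doors

A *room* is a bounded domain $D$ such that $D$ and its connected exterior are both non-tangentially accessible (NTA) in the sense of [JK82]. We normalize so that $0\in D$ and $\overline D\subset B_1$. Only two properties will be used.

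- **(D1)** $D$ is regular for the Dirichlet problem.
- **(D2)** There are $R_D\ge4$ and $C_D>0$ such that every positive solution of $\Delta u=u$ in $B_{R_D}\setminus\overline D$ satisfies
$$\sup_{B(\xi,r)\setminus\overline D}u\ge r^{C_D}u(2e_1)\qquad(\xi\in\partial D,\ 0<r\le1/2).$$

The first follows from the exterior corkscrew condition. For the second, join the exterior corkscrew points at $\xi$ at scales $r,2r,4r,\dots$ by Harnack chains, up to a fixed scale, and then continue to $2e_1$. This applies Harnack's inequality $O(\log(1/r))$ times.

A *door system* with parameters $(r,N,\omega)$ is a family of $N$ balls $B(\xi_i,r)$ centered on $\partial D$, whose union has harmonic measure $\omega$ in $D$ as seen from $0$.

**Lemma 5.1.**

(a) There is a room in $\mathbb R^2$ that has, for each $a\in(0,1/4]$, door systems with arbitrarily small $r$ and
$$Nr\le r^{a/20},\qquad\omega\ge r^{6a^2}.$$

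(b) There are $a_0,c>0$ and a room in $\mathbb R^3$ that has door systems with arbitrarily small $r$ and
$$Nr^2\le r^{a_0},\qquad\omega\ge c/\log^2(1/r).$$

*Proof.* (a) On the unit disc, define $F$ by $F(0)=0$ and

$$F'(z)=\exp\Big(-\frac18\sum_{k\ge1}z^{5^k}\Big).$$

Since $\sum_k5^k|z|^{5^k}\le\frac54(1-|z|)^{-1}$, we have $(1-|z|^2)|zF''/F'|\le5/16$. Becker's theorem [Bec72] states that when this supremum is less than $1$, the map is univalent and extends to a quasiconformal homeomorphism of $\mathbb C$.

The image $D$ of the disc is thus a bounded quasidisc, and so a room after a dilation [JK82]. The dilation affects only the constants below. Quasiconformal maps of $\mathbb C$ are quasisymmetric [AIM09, Chapter 3], so

$$|z'-z|\le2|z''-z|\quad\Longrightarrow\quad|F(z')-F(z)|\le C|F(z'')-F(z)|.\tag{5.1}$$

On the unit circle, with normalized measure, put

$$T_m=\sum_{k=1}^m\cos5^k\theta,\qquad Z_m=\{T_m\ge am\},\qquad\Pi_m=\prod_{k=1}^m(1+4a\cos5^k\theta)\ge0.$$

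A sum $\sum\epsilon_k5^k$ with integers $|\epsilon_k|\le2$ vanishes only if all $\epsilon_k=0$. Therefore

$$\int\Pi_m=1,\qquad\int T_m\Pi_m=2am,\qquad\int\Pi_m^2=(1+8a^2)^m.$$

Since $T_m\le m$, the first two identities give $\int_{Z_m}\Pi_m\ge a$. By Cauchy–Schwarz, $|Z_m|\ge a^2e^{-8a^2m}$.

Let $\delta=5^{-m}$, $\zeta\in Z_m$ and $z=(1-\delta)\zeta$. Then

$$\operatorname{Re}\sum_kz^{5^k}\ge am-\sum_{k\le m}5^{k-m}-\sum_{k>m}e^{-5^{k-m}}\ge am-2.$$

Koebe's estimate gives $\operatorname{dist}(F(z),\partial D)\le2\delta|F'(z)|\le C\delta e^{-am/8}$. Apply (5.1) with $F(z'')$ a nearest boundary point. It shows that $F$ maps the arc $\{|\zeta'-\zeta|\le\delta\}$ into $B(F(\zeta),r)$, where $r=C'\delta e^{-am/8}$.

Let $\zeta$ run over a maximal $\delta$-separated subset of $Z_m$. This gives a door system with $Nr\le Ce^{-am/8}$. By conformal invariance, $\omega\ge|Z_m|$. For large $m$ we have $e^{-2m}\le r\le e^{-3m/2}$, and both claimed inequalities follow.

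(b) Wolff [Wol95] constructed a bounded two-sided NTA domain in $\mathbb R^3$ whose boundary contains a set $Z$ of positive harmonic measure $\omega_Z$ and Hausdorff dimension less than $2$. See also [LVV05] and [AMT17, Sections 1 and 4].

Fix $a_0>0$ with $\dim Z<2-a_0$. Cover $Z$ by balls centered on $Z$, with arbitrarily small dyadic radii $r_i$ satisfying $\sum r_i^{2-a_0}\le1$. For some $m$, the balls of radius $r=2^{-m}$ carry harmonic measure at least $\omega_Z/(2m^2)$. There are at most $r^{a_0-2}$ of them. ∎

### 5.2 From doors to objective functions

**Proposition 5.2.** Let $D\subset\mathbb R^d$ be a room, with $d\in\{2,3\}$. There are positive constants $\Lambda,c,C$ and numbers $\bar r_n>0$ with the following property. Suppose door systems $(r_n,N_n,\omega_n)$ are given for $n\ge1$, with $r_n\le\min\{\bar r_n,\omega_n\}$. Then there are $\varphi\in C^\infty(\mathbb R^d)$, numbers $\ell_n$, and Lipschitz functions $\theta_n:\mathbb R^d\to[0,1]$ with disjoint compact supports escaping to infinity, such that:

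1. $\varphi-|x|$ is bounded below, $\varphi$ has exactly one local minimum, and $|\nabla\varphi|^2-\Delta\varphi\to+\infty$.
2. On some ball of radius $c/n$, we have $\theta_n=1$ and $\varphi\le\ell_n+\log(60/\omega_n^2)\le\Lambda\log(1/r_n)$.
3. On $\operatorname{supp}\theta_n$ we have $\varphi\ge\ell_n$, and
$$\int|\nabla\theta_n|\,e^{-(\varphi-\ell_n)/n}dx\le CN_nr_n^{d-1}.$$

*Proof.* Put $x_n=4R_Dn\,e_1$. Near $x_n$, use the coordinate $y=n(x-x_n)$, and place a copy of $D$ there with its $n$th door system. In this coordinate, write $G_\lambda=\bigcup_iB(\xi_i,\lambda r_n)$. We take $\bar r_n\le1/20$.

Choose a smooth $q\ge1$ tending to infinity, with $q=1$ on $B_1$ and $q=n^2$ on $B(x_n,R_D)$. A *subsolution* means a distributional solution of $\Delta u\ge qu$. Near $x_n$, this reads $\Delta_yu\ge u$. We will obtain $e^{-\varphi}$ by gluing and smoothing subsolutions.

**Step 1: outside the rooms.** Remove from $\mathbb R^d$ the compact set $\overline D\setminus G_4$ at each $x_n$, and let $O$ be the component of the remainder that contains the origin. It contains the common exterior of the rooms and all the sets $G_4$.

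Let $u_0$ be the Green function of $-\Delta+q$ in $O$ with pole at the origin, extended by zero. It is the increasing limit of the Green functions of smooth bounded subdomains. Each of these, extended by zero, is a subsolution away from the origin and is dominated by the fundamental solution of $-\Delta+1$. Consequently:

- $u_0$ is a subsolution on $\mathbb R^d\setminus\{0\}$;
- $u_0$ is a smooth positive solution in $O\setminus\{0\}$;
- $u_0\le Ce^{-|x|}$ for $|x|\ge1$.

Compare $u_0$ with the Green function of the complement of all the balls $\{|y|\le1\}$. This shows that its value at $y=2e_1$ is at least some $\epsilon_n>0$ independent of all the door systems. By (D2) and Harnack's inequality in $B(\xi_i,4r_n)$, we get $u_0\ge c\,\epsilon_nr_n^{C_D}$ on $G_3$. Put $c_n=r_n^{C_D+1}$. If $\bar r_n$ is small enough, then

$$u_0\ge2c_n\quad\text{on }G_3.\tag{5.2}$$

**Step 2: inside the rooms.** By (D1), there is $w_n\in C(\overline D;[0,1])$, harmonic in $D$, whose boundary values are $1$ on $G_1$ and $0$ outside $G_2$. It satisfies $w_n(0)\ge\omega_n$. Put

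$$w=(w_n-\omega_n/4)_+,\qquad u_n=w^2e^{|y|^2/2}\ \text{ in }D,\qquad u_n=0\ \text{ elsewhere}.$$

Then $0\le u_n\le2$. In $D$,

$$\Delta_yu_n=e^{|y|^2/2}\big(2|\nabla w+wy|^2+(d-|y|^2)w^2\big)\ge u_n.$$

Moreover, $u_n$ vanishes near $\partial D\setminus\overline G_2$. So it is a subsolution outside $\overline G_2$. Define

$$u=\max\Big\{u_0,\ \sum_{n\ge1}c_nu_n\Big\}.$$

By (5.2), $u=u_0$ on each $G_3$. Outside the sets $\overline G_2$, it is a maximum of two subsolutions. Thus $u$ is a subsolution on $\mathbb R^d\setminus\{0\}$. By (5.2) again, $u\le Ce^{-|x|}$ for $|x|\ge1$. On the open set $D\setminus\overline G_4$, it equals the continuous function $c_nu_n$.

**Step 3: the cutoffs.** In $D$, put

$$\theta'=\min\{1,(8w_n/\omega_n-1)_+\},\qquad\theta''=\min\{1,\operatorname{dist}(y,G_5)/r_n\},\qquad\theta_n=\theta'\theta''.$$

The support of $\theta_n$ is compact in $D\setminus\overline G_4$, and we extend $\theta_n$ by zero. On this support, $u\le2c_n$, and $u=0$ wherever $\nabla\theta'\ne0$. Also

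$$\int|\nabla\theta''|\,dy\le|G_6|/r_n\le CN_nr_n^{d-1}.$$

By Harnack's inequality, $w_n\ge\omega_n/2$ on a fixed ball $\{|y|\le c\}\subset D$. For small $\bar r_n$, we have $\theta_n=1$ and $u\ge c_n\omega_n^2/16$ on that ball.

**Step 4: smoothing.** Let $\zeta$ be a smooth cutoff equal to $1$ on $|y|\le2$ and supported in $|y|<3$. Let $u^{(\tau)}$ be a mollification of $u$ at scale $\tau$, with a nonnegative kernel. Near $x_n$, replace $u$ by

$$\tilde u=(1-\zeta)u+\zeta\big(u^{(\tau)}+\tau e^{y_1}\big).$$

On $|y|\le2$, this is a smooth positive subsolution. As $\tau\to0$, it converges to $u$ uniformly on $\operatorname{supp}\theta_n$. It also converges in $C^2$ on $2\le|y|\le3$, where $u$ is a smooth positive solution.

We can therefore choose each $\tau=\tau_n$ so small that:

- $\Delta\tilde u\ge q\tilde u/2$ away from the origin, and $\tilde u\le Ce^{-|x|}$ for $|x|\ge1$;
- $\tilde u\le3c_n$ on $\operatorname{supp}\theta_n$, and $\tilde u\ge c_n\omega_n^2/20$ on $|y|\le c$;
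- $\int_D\theta''|\nabla\theta'|\,(\tilde u/3c_n)^{1/n}dy\le r_n^{d-1}$.

Set $\varphi=-\log\tilde u$, $\ell_n=-\log(3c_n)$ and $\Lambda=C_D+4$. Statements 2 and 3 follow; passing from $y$ to $x$ multiplies the integral by $n^{1-d}\le1$. Away from the origin,

$$|\nabla\varphi|^2-\Delta\varphi=\Delta\tilde u/\tilde u\ge q/2.$$

This tends to infinity, and it excludes local minima.

**Step 5: the origin.** Near the origin, $u_0$ differs from the fundamental solution of $-\Delta+1$ by a smooth function. So $\varphi\to-\infty$ at the origin, and $x\cdot\nabla\varphi>0$ on a small punctured ball.

Let $\chi$ be smooth and convex, with $\chi(t)=|t|$ for $|t|\ge1$. On the small ball, replace $\varphi$ by

$$\tfrac12\big(\varphi+\varphi_0+\chi(\varphi-\varphi_0)\big),\qquad\varphi_0=|x|^2-L.$$

For large $L$, this agrees with $\varphi$ near the boundary sphere. It equals $\varphi_0$ near the origin and increases strictly along rays. Statement 1 follows. ∎

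Now let $\Psi$ be smooth, with $\Psi(0)=0$, $\inf\Psi'>0$, and $\Psi'\le p_n$ on $(-\infty,\Lambda\log(1/r_n)]$. Then $f=\Psi\circ\varphi$ is confining and has exactly one local minimum.

Fix $\beta$. For large $n$, on $\operatorname{supp}\theta_n$ we have

$$e^{-2f/\beta}\le e^{-2\Psi(\ell_n)/\beta}e^{-(\varphi-\ell_n)/n}.$$

On the ball of statement 2, we have both $f\le\Psi(\ell_n)+p_n\log(60/\omega_n^2)$ and $f\le p_n\Lambda\log(1/r_n)$. So $m_n=\nu(\theta_n=1)$ satisfies, with constants independent of $n$,

$$m_n\ge cn^{-d}r_n^{2\Lambda p_n/\beta},\qquad\frac1{m_n}\int|\nabla\theta_n|\,d\nu\le Cn^dN_nr_n^{d-1}\Big(\frac{60}{\omega_n^2}\Big)^{2p_n/\beta}.\tag{5.3}$$

### 5.3 Proofs of Theorems 2 and 3

**Lemma 5.3.** Fix $s$ and $\alpha$. Suppose $t_n\to\infty$ and $b_n>0$ satisfy

$$t_n\int|\nabla\theta_n|\,d\nu=o(m_n),\qquad b_n=o(m_n).$$

Then $\limsup_n\mathcal E(t_n)/b_n=+\infty$ for some warm initial density.

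*Proof.* Add a constant so that $f\ge0$, and run (1.1) in equilibrium. At each time, $X$ and $V$ are independent. Since $\dot X=V$,

$$\mathbb E|\theta_n(X(t))-\theta_n(X(0))|\le t\sqrt{d\beta/2}\int|\nabla\theta_n|\,d\nu.\tag{5.4}$$

This is immediate for smooth cutoffs, and it extends to $\theta_n$ by mollification. At $t=t_n$, the right side is at most $m_n/2$ for large $n$.

Let $f_n=\inf_{\operatorname{supp}\theta_n}f$, so that $f_n\to\infty$ and $f\ge f_n\theta_n$. Define

$$H_n(x,v)=\mathbb E\big[f(X(t_n))\mid X(0)=x,\ V(0)=v\big]-\nu(f).$$

For large $n$,

$$\iint_{\{\theta_n=1\}}H_n\,\mu_{s,\alpha}\ge\big(f_n/2-\nu(f)\big)m_n\ge m_n.$$

The functionals $h\mapsto b_n^{-1}\iint hH_n\mu_{s,\alpha}$ therefore have unbounded norms on $L^\infty$. By the uniform boundedness principle, their values are unbounded at some $h$.

Each $H_n$ has mean zero, so we may subtract the mean of $h$. After scaling and possibly changing sign, $|h|\le1/2$ and the values are unbounded above. Take $\rho_0=(1+h)\mu_{s,\alpha}$, for which $\mathcal E(t_n)=\iint hH_n\mu_{s,\alpha}$. ∎

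*Proof of Theorem 2.* First let $d=2$. Use Lemma 5.1(a) with $a_n=1/(4n^2)$, and put

$$t_n=r_n^{-a_n/40},\qquad L_n=\Lambda\log(1/r_n).$$

Choose the radii $r_n\le\bar r_n$ successively, so small that

$$t_n\ge e^{n^2},\qquad\varrho(t_n)\le t_n^{-n^4},\qquad L_{n+1}\ge L_n+2.$$

The condition $r_n\le\omega_n$ holds automatically. Choose $\Psi$ with $\Psi(0)=0$, $\Psi'=1$ on $(-\infty,L_1]$, $0\le\Psi''\le1$ and $\Psi'(L_n)=n$. For every $S>0$,

$$\frac{|\nabla f|^2}{S}-\Delta f=\Big(\frac{\Psi'^2}{S}-\Psi'-\Psi''\Big)|\nabla\varphi|^2+\Psi'\big(|\nabla\varphi|^2-\Delta\varphi\big)\longrightarrow+\infty.$$

So $f$ satisfies (I), and it does not depend on the hyperparameters.

Now fix $s$ and $\alpha$. We have $N_nr_n\le t_n^{-2}$ and $\omega_n^{-2}\le t_n^{120/n^2}$. With $p_n=n$, (5.3) gives

$$\frac{t_n}{m_n}\int|\nabla\theta_n|\,d\nu\le Cn^2\,60^{2n/\beta}\,t_n^{-1+240/(n\beta)}\to0,\qquad m_n\ge cn^{-2}t_n^{-320\Lambda n^3/\beta}.$$

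In particular $\varrho(t_n)=o(m_n)$, and Lemma 5.3 applies with $b_n=\varrho(t_n)$.

For $d>2$, add $|x'|^2/2$ in the remaining variables and start them in equilibrium. This preserves all the stated properties. ∎

*Proof of Theorem 3.* As above, it suffices to treat $d=3$. Use Lemma 5.1(b) with $r_n\le\min\{\bar r_n,\omega_n,e^{-n}\}$, and take $f=S\varphi$. Statement 1 of Proposition 5.2 gives $(\mathrm I_S)$.

Put $t_n=r_n^{-a_0/2}$. With $p_n=S$, (5.3) gives

$$\frac{t_n}{m_n}\int|\nabla\theta_n|\,d\nu\le Cn^3r_n^{a_0/2}\big(\log(1/r_n)\big)^{8S/\beta}\to0,\qquad m_n\ge cn^{-3}t_n^{-4\Lambda S/(a_0\beta)}.$$

Apply Lemma 5.3 with $C_\star=5\Lambda/a_0$ and $b_n=t_n^{-C_\star S/\beta}$. ∎

**Remark 5.4.** In these examples the functions $\theta_n/\|\theta_n\|$ are orthonormal. By (5.4), the semigroup at any fixed time moves them by $o(1)$ in norm. Its resolvent is therefore not compact. So the Hessian hypothesis cannot be removed from [Shi21, Lemma 5.1] or from [Li15, Theorem 1.2(ii)] either.

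## 6 On the One-Dimensional Case

The restriction $d\ge2$ in Theorem 2 is necessary. On the line, $(\mathrm I_S)$ forces a strong inward drift, and a standard multiplier argument applies. We include it for completeness.

**Proposition 6.1.** Let $d=1$, and let $f$ be confining and satisfy $(\mathrm I_S)$ for some $S$. For all $s$ and $\alpha$, there are $C,\lambda>0$ such that

$$|\mathcal E(t)|\le Ce^{-\lambda t}\|\rho_0-\mu_{s,\alpha}\|_{L^2(\mu_{s,\alpha}^{-1})}.$$

*Proof.* Fix $L>0$. For large positive $x$, the inequality $|f'|\le L$ implies $f''\le-1$. If $f'\le L$ at such a point, then $f'\le-L$ from some point on, which contradicts confinement. Arguing in the same way on the left, we find $U'(x)\tanh x\to+\infty$ as $|x|\to\infty$.

Let $h_0$ be bounded and continuous, with mean zero. The bounded function $m=\tanh x\,\arctan v$ satisfies

$$\mathscr L^*m\ge\frac{(U'\tanh x)_+}{1+v^2}-C(1+|v|).$$

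Integrate (2.1) against $m\zeta_n\pi$ over $J$, and let $n\to\infty$. Use (2.2), together with

$$\int|v|h^2d\mathcal N\le C\int(h^2+|\partial_vh|^2)\,d\mathcal N,\qquad g^2\le C\int\frac{h^2}{1+v^2}\,d\mathcal N.$$

The result is

$$\int_J\int(U'\tanh x)_+\,g^2\,d\nu\,dt\le C\|h_0\|^2.$$

Let $c_R$ be the $dt\,d\nu$ mean of $g$ on $J\times(-R,R)$. For $R\ge1$, we have $c_R^2\le C\|h_0\|^2$. Use (2.5) on $|x|<R$, the last display on $|x|\ge R$, and (2.3). For $R$ large enough,

$$5\|h_6\|^2\le\int_J\|h_t-c_R\|^2dt\le C_R\mathcal D+\|h_0\|^2.$$

By (2.2), $\|h_6\|^2\le\frac{C'+1}{C'+5}\|h_0\|^2$ with $C'=C_R/(2\gamma)$. Extend this by density, iterate, and apply it to $U-\pi(U)$. ∎

## 7 Conclusion

The first Villani condition gives linear convergence for the surrogate of SGD. For the surrogate with momentum in dimension at least two, it gives exactly convergence faster than every polynomial. The loss can occur with a single local minimum, and no constant choice of hyperparameters prevents it. Under $(\mathrm I_S)$ in dimension at least three, the worst-case exponent for small $\beta/S$ has order $S(1-\alpha)/(s(1+\alpha))$.

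These statements concern the SDE. The lower bounds hold along a sequence of times, and the examples necessarily have unbounded Hessians.

One question remains open in the plane. For a single $S$, Theorem 1 gives an exponent of order $S/\beta$, and we have no matching example there. The quadratic relation in Lemma 5.1(a), which is consistent with Makarov's theorem [Mak85], suggests that the true order is $(S/\beta)^2$.

## A Technical Details for Section 2

### A.1 Proof of Lemma 2.2

Put $e(v)=(1,-v)$ and $\psi_i=\partial_{v_i}\psi_0$ for $1\le i\le d$. Then $\int\psi_ie_j\,dv=\delta_{ij}$ for $0\le i,j\le d$. The chain rule gives

$$e(v)\cdot\nabla_z\Phi(h)=-\nabla U\cdot\nabla_v\Phi(h)+\gamma(\Delta_v-v\cdot\nabla_v)\Phi(h)-\gamma\Phi''(h)|\nabla_vh|^2.$$

Let $b_i$ be the integral of the right side against $\psi_i\,dv$, and put

$$A_{ij}=-\int\psi_ie_j\,\big(\Phi(h)-\Phi(g)\big)\,dv.$$

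Then $\partial_i\Phi(g)=\sum_j\partial_jA_{ij}+b_i$.

On the support of $\psi_0$, Lebesgue measure and $\mathcal N$ are comparable. The bounds on $A$ follow from (2.3) and $|h|,|g|\le1$. The bound on $b$ follows from one integration by parts in the term containing $\Delta_v$. When $\Phi$ is the identity, moving all velocity derivatives off $h$ gives $|b|\le C(1+|\nabla U|)$. ∎

### A.2 Proof of Lemma 2.3

Bogovskii's theorem [Bog79] states the following. On a bounded Lipschitz domain $Q$, for $1<p<\infty$, every $\phi\in L^p(Q)$ of mean zero equals $\operatorname{div}Y$ for some $Y\in W_0^{1,p}(Q)$ with $\|Y\|_{W^{1,p}}\le C(Q,p)\|\phi\|_{L^p}$. Testing the equation against $Y$ gives

$$\int_Q(G-\langle G\rangle_Q)\,\phi=\int_QA:\nabla Y-\int_Qb\cdot Y.$$

The first inequality follows by taking $p=2$ and $\phi=G-\langle G\rangle_Q$.

For the second, rescale to $r=1$. Take $p=d+2$, and let $\phi$ be $\operatorname{sign}(G-\langle G\rangle_Q)$ minus its mean. Since $p>d+1$, the Sobolev embedding gives $\|Y\|_\infty+\|\nabla Y\|_{L^2}\le C_d$, and (2.4) follows. ∎
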